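# Democracy by district: Saturation, erasures, and the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive sensing matrix is *democratic* if it keeps the restricted isometry property (RIP) when an adversary erases some of its rows. This property justifies discarding saturated measurements, and it is usually derived from the distribution of the matrix entries. We ask how much of it follows from the RIP alone. Consider any $M\times N$ matrix with $M\le N^{1-\alpha}$ that satisfies the RIP of order $2K$, with $K$ large and with a small constant $\delta$. Suppose that $D\log(eM/D)\le cK\log N$. We prove that two things hold once a vanishing fraction of the columns is deleted. First, the columns can be divided into $\lceil N^\beta\rceil$ groups, each of which keeps the RIP with constant $4\delta$ after any $D$ erasures. Second, without any division, almost every support of size $K$ has the property that $\ell_1$ minimization recovers every signal on it from any $M-D$ measurements. The exponents $\alpha,\beta>0$ may be arbitrarily small, and $c$ depends only on $\alpha,\beta,\delta$. The condition on $D$ is sharp up to the value of $c$. When $M=O(K\log N)$, it allows a constant fraction of the measurements to be lost.

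*Keywords:* Compressive sensing; Democracy; Saturation; Restricted isometry property

## 1. Introduction

A compressive sensing (CS) system acquires a signal $x$ of length $N$ through $M\ll N$ linear measurements $\Phi x$. In hardware, these measurements pass through a quantizer of finite range, and the largest of them saturate. Laska, Boufounos, Davenport, and Baraniuk [1] showed that one can afford to discard the saturated measurements if $\Phi$ is *democratic*, meaning that it still satisfies the restricted isometry property (RIP) after any $D$ rows are erased. Arbitrary erasures must be allowed because the signal itself decides which measurements saturate.

Gaussian matrices are democratic [1], but the RIP does not imply democracy. The identity matrix cannot spare a single row. There are also subsampled Hadamard matrices with the RIP of order $2K$ for which some $K$-sparse signal shows up in only $O(\log^2K\log N)$ measurements. Nevertheless, the experiments of [1] found that structured systems, including random time sampling and the random demodulator, handle saturation much as Gaussian matrices do.

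This suggests a question: *how much democracy is a matrix forced to have, merely because it is compressive and satisfies the RIP?*

We answer this question for $M\le N^{1-\alpha}$, large $K$, and a small RIP constant. The number $D$ of erasures that every such matrix tolerates is given by

$$D\log(eM/D)\asymp K\log N. \tag{1}$$

Below this threshold, we can delete a vanishing fraction of the columns so that the remaining matrix is robust in two senses (Theorem 4).

- **Democracy by district.** For any fixed $\beta>0$, the columns can be divided into $\lceil N^\beta\rceil$ sets, each democratic in exactly the sense of [1]. The RIP order is unchanged, and the RIP constant grows by a factor of at most four. The constant in (1) depends on $\beta$.
- **Recovery on almost every support.** Without dividing the columns, both recovery programs of [1] succeed on almost every support of size $K$, with stable error in the $\ell_1$ norm. An adversary who knows the matrix and the support may choose the coefficients, the noise, and the erased rows.

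Above the threshold, there are RIP matrices for which no set of columns is democratic and every support fails.

The proof has two parts. We show that compression forces most columns to spread their energy over many rows. We also show that this property of single columns passes to most collections of columns, uniformly over the coefficients and the erasures. The second part applies directly to subsampled Fourier matrices and the random demodulator, whose columns are already spread.

The paper is organized as follows. Section 2 reviews the RIP, democracy, and related work. Section 3 proves both guarantees for matrices with spread columns. Section 4 shows that compressive RIP matrices have such columns and derives the main theorem. Section 5 proves sharpness, and Section 6 concludes.

## 2. Background

### 2.1. The restricted isometry property

We work over $\mathbb C$, with $\langle a,b\rangle=b^*a$; real matrices are included. Throughout, $N\ge16$, $2K\le M\le N$, and $1\le D\le M$. Logarithms are natural, and $c,C>0$ denote universal constants that may change from line to line.

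The columns of $\Phi$ are $\phi_1,\dots,\phi_N$. We write $\Phi^\Gamma$ for the submatrix with rows in $\Gamma$, and $\Phi_S$ for the submatrix with columns in $S$. Let $\|v\|_{(k)}$ be the $\ell_2$ norm of the $k$ largest entries of $v$ in magnitude, and let

$$\|g\|_\sharp=\|g\|_2+\|g\|_1/\sqrt K .$$

The matrix $\Phi$ satisfies the RIP of order $k$ with constant $\delta\in(0,1)$ if $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for every $k$-sparse $x$. We use the following standard consequences.

**Lemma 1.** *Let $\Phi$ satisfy the RIP of order $2K$ with constant $\delta$. For all $g\in\mathbb C^N$, $u\in\mathbb C^M$, and $T\subset[N]$,*

$$\|\Phi g\|_2\le\sqrt2\,\|g\|_\sharp,\qquad \|(\Phi^*\Phi-I)g\|_{(K)}\le\delta\|g\|_\sharp, \tag{2}$$

$$\|\Phi^*u\|_{(K)}\le\sqrt2\,\|u\|_2,\qquad \|(\Phi^*u)_T\|_2^2\le(2+\delta|T|/K)\|u\|_2^2. \tag{3}$$

**Proof.** Any $K$ columns of $\Phi$ form a matrix of norm at most $\sqrt2$, which gives the first bound in (3). Any submatrix of $\Phi^*\Phi-I$ with at most $K$ rows and $K$ columns has norm at most $\delta$. If we sort $g$ by magnitude and cut it into blocks of length $K$, the $\ell_2$ norms of the blocks sum to at most $\|g\|_\sharp$. This gives (2). Cutting $T$ into blocks gives $\|\Phi_T^*\Phi_T\|\le1+\delta\lceil|T|/K\rceil$, and hence the last bound. □

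### 2.2. Saturation and democracy

Let $\Gamma$ index the unsaturated measurements, and suppose that their recorded values $\tilde y$ satisfy $\|\Phi^\Gamma x-\tilde y\|_2\le\epsilon$. *Saturation rejection* [1] computes

$$\hat x\in\operatorname*{argmin}_z\|z\|_1\quad\text{s.t.}\quad\|\Phi^\Gamma z-\tilde y\|_2\le\epsilon. \tag{4}$$

*Saturation consistency* adds to (4) one inequality for each saturated measurement, chosen so that $x$ remains feasible.

**Definition 1** ([1])**.** The matrix $\Phi$ is $(M-D,k,\delta)$-*democratic* if $\Phi^\Gamma$ satisfies the RIP of order $k$ with constant $\delta$ whenever $|\Gamma|\ge M-D$.

For real matrices, democracy with $k=2K$ and $\delta<\sqrt2-1$ gives both programs the usual error bound of [2] whenever at most $D$ measurements saturate [1, Lemmas 2 and 3].

### 2.3. Related work

For Gaussian matrices, Voroninski and Xu [4] and Han and Xu [5] study the loss of a constant fraction of the rows. For structured random matrices, Li [6] allows a constant fraction of corruptions, in a random-sign model where the corrupted positions do not depend on the matrix. The uniform guarantee of Adcock et al. [7] requires $M\gtrsim KD$. Pope, Bracher, and Studer [8] treat incoherent matrices, random supports, and arbitrary known erasures. Their $\ell_1$ guarantee requires random phases and $D\lesssim M/\log N$.

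The closest result that assumes only the RIP is due to Nelson and Nguyễn [9, Theorem 13]. In our regime it says that some column has at least $D$ nonzero entries, with $D$ as in (1). Theorem 3 below is an energy version of their double-counting argument. Such statements concern one column at a time, and they do not prevent a combination of dense columns from concentrating on a few rows. Our main theorem reaches the same threshold for combinations of columns and for $\ell_1$ recovery.

Passing to a random subset of a bounded orthonormal system is the idea behind the selection theorems of Bourgain [10] and Talagrand [12]. Talagrand [11] also treats operators into smooth spaces, and Iosevich and Mayeli [13] apply selection theorems to signal recovery. For unitary matrices with entries $O(N^{-1/2})$, Theorem 1 below is a selection theorem of this known kind.

Burstein, Iosevich, and Krause [14,15] recently proved selection theorems by combining a single greedy descent across all scales with a union bound. Lemmas 2 and 3 are versions of that method, with a norm suited to erasures. The update is the $p$-norm perceptron of [16]. The proof of Theorem 2 places this method inside iterative hard thresholding [17].

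## 3. Signal recovery with spread columns

### 3.1. Spread columns and short descriptions

**Definition 2.** For $\theta\in(0,1]$, a column $\phi$ is $(D,\theta)$-*spread* if $\|\phi\|_{(D)}^2\le\theta$. We write $\nu=14\,\theta\log(2/\theta)$.

When the columns are spread, the correlations $\Phi^*u$ of a sparse vector $u$ have a short approximate description. A *letter* is a triple $(j,\omega,\lambda)$ with $j\in[N]$, $\omega\in\{\pm1,\pm i\}$, and *tolerance* $\lambda>0$. A *word* $w$ is a finite sequence of letters, and $|w|$ is its length.

**Lemma 2.** *Suppose that every column is $(D,\theta)$-spread and satisfies $\|\phi_j\|_2^2\le2$. There is a map $P$ from words to $\mathbb C^N$, with $P(\emptyset)=0$, that has the following property. For every $2D$-sparse $u\in\mathbb C^M$ and all $\lambda_1,\dots,\lambda_m>0$, there are words $w_1,\dots,w_m$, where the letters of $w_l$ have tolerance $\lambda_l$, such that*

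$$\|\Phi^*u-P(w_1\cdots w_l)\|_\infty\le\lambda_l\quad(1\le l\le m),\qquad\sum_{l=1}^m\lambda_l^2|w_l|\le6\nu\|u\|_2^2 .$$

**Proof.** Write $\phi_j=a_j+b_j$, where $a_j$ retains the $D$ largest entries. Then $\|a_j\|_2^2\le\theta$, $\|b_j\|_\infty^2\le\theta/D$, and $\|b_j\|_2^2\le2$. Set $p=2+2\log(2/\theta)$, and define a norm on $\mathbb C^M\times\mathbb C^M$ by

$$\|(a,b)\|_Z^2=\|a\|_2^2+D^{1-2/p}\|b\|_p^2 .$$

Since $\|b\|_p^p\le\|b\|_\infty^{p-2}\|b\|_2^2$, the vectors $z_j=(a_j,b_j)$ satisfy

$$\|z_j\|_Z^2\le\theta+\theta(2/\theta)^{2/p}\le4\theta,\qquad\text{so}\qquad(p-1)\|z_j\|_Z^2\le\nu .$$

Let $F=\frac12\|\cdot\|_Z^2$. By Hölder's inequality, the second derivative of $s\mapsto\frac12\|b+sb'\|_p^2$ is at most $(p-1)\|b'\|_p^2$. Therefore

$$F(y+z)\le F(y)+\operatorname{Re}\langle\nabla F(y),z\rangle+\tfrac{p-1}2\|z\|_Z^2. \tag{5}$$

For a word $w$, define

$$y(w)=\frac1{\sqrt2\,\nu}\sum_{(j,\omega,\lambda)\in w}\omega\lambda z_j,\qquad P(w)_j=\langle\nabla F(y(w)),z_j\rangle .$$

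Given $u$, put $U=(u,u)$, so that $\langle U,z_j\rangle=(\Phi^*u)_j$. Because $u$ is $2D$-sparse,

$$|\langle U,(a,b)\rangle|\le\|u\|_2\big(\|a\|_2+(2D)^{1/2-1/p}\|b\|_p\big)\le\sqrt3\,\|u\|_2\|(a,b)\|_Z .$$

The potential $W(y)=\operatorname{Re}\langle U,y\rangle-F(y)$ thus satisfies $W(0)=0$ and $W\le\frac32\|u\|_2^2$.

Start with the empty word. At stage $l$, suppose that the current word $w$ has $|(\Phi^*u-P(w))_j|>\lambda_l$ for some $j$. Choose $\omega$ such that

$$\operatorname{Re}\langle U-\nabla F(y(w)),\omega z_j\rangle\ge\lambda_l/\sqrt2,$$

and append $(j,\omega,\lambda_l)$. By (5), this raises $W$ by at least $\lambda_l^2/(2\nu)-\lambda_l^2/(4\nu)=\lambda_l^2/(4\nu)$. The stage ends when no such $j$ remains. The upper bound on $W$ shows that every stage ends, and it gives the bound on the lengths. □

A random set has small intersection with every small set that has a short description.

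**Lemma 3.** *Fix at most $N$ tolerances. Fix a rule assigning a set $\mathcal C(w,m)\subset[N]$ to each word $w$ with these tolerances and each $m\in[N]$, with $\mathcal C(\emptyset,m)=\emptyset$. Let $S$ be a random subset of $[N]$ with $\mathbb P(T\subset S)\le\rho^{|T|}$ for every $T$, where $\rho=N^{-\gamma}<1$. With probability at least $1-2N^{-2}$,*

$$|S\cap\mathcal C(w,m)|\le e\sqrt\rho\,|\mathcal C(w,m)|+12|w|/\gamma\qquad\text{for all }w,m. \tag{6}$$

**Proof.** There are at most $N(4N^2)^n\le N^{4n}$ pairs $(w,m)$ with $|w|=n\ge1$. For one such pair, let $b$ be the least integer exceeding the right side of (6). The probability of failure is at most

$$\binom{|\mathcal C|}b\rho^b\le\Big(\frac{e\rho|\mathcal C|}b\Big)^b\le\rho^{b/2}\le N^{-6n}.$$

Summing over the pairs and over $n$ completes the proof. □

### 3.2. Division into democratic matrices

**Theorem 1.** *Let $\Phi$ satisfy the RIP of order $2K$ with constant $\delta<1/4$, and let all its columns be $(D,\theta)$-spread. Let $r$ be an integer such that*

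$$C\delta^{-2}\le r\le N,\qquad\theta\log(2/\theta)\le c\,\delta\,\frac{\log r}{\log N}. \tag{7}$$

*Assign the columns independently and uniformly to $r$ classes. With probability at least $1-2/N$, the matrix $\Phi_S$ is $(M-D,2K,4\delta)$-democratic for every class $S$.*

**Proof.** Put $\tau^2=1.1\,\delta/K$. Let $L$ be the least integer with $2^L\tau\ge2$, and set $\lambda_m=2^{L-m}\tau$ for $0\le m\le L$. Condition (7) gives $\tau\ge1/N$, so $1\le L\le N$. Use the tolerances $\lambda_1/20,\dots,\lambda_L/20$ and the rule

$$\mathcal C(w,m)=\{j:|P(w)_j|>1.05\,\lambda_m\}\qquad(1\le m\le L).$$

Apply Lemma 3 with $\rho=1/r$ and $\gamma=\log r/\log N$. With probability at least $1-2/N$, all classes satisfy (6). Fix such a class $S$.

Let $u$ be any $D$-sparse unit vector, and put $v=\Phi^*u$ and $T=\{j:|v_j|>\tau\}$. By (3),

$$\|v_T\|_2^2\le2+|T|\tau^2/1.1\le2+\|v_T\|_2^2/1.1,$$

so $\|v_T\|_2^2\le22$. Take the words that Lemma 2 provides for $u$, and write $\mathcal C_m=\mathcal C(w_1\cdots w_m,m)$ and $n_m=|w_1\cdots w_m|$. Then

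$$\{j:|v_j|>1.1\lambda_m\}\subset\mathcal C_m\subset\{j:|v_j|>\lambda_m\}\subset T .$$

Summing geometric series gives

$$\sum_{m=1}^L\lambda_m^2|\mathcal C_m|\le\tfrac43\|v_T\|_2^2\le30,\qquad\sum_{m=1}^L\lambda_m^2n_m\le\tfrac43\sum_{l=1}^L\lambda_l^2|w_l|\le C\nu .$$

Every entry of $v$ has magnitude at most $\sqrt2<\lambda_0$. An entry larger than $1.1\tau$ therefore satisfies $1.1\lambda_m<|v_j|\le2.2\lambda_m$ for some $1\le m\le L$. For $J\subset S$ with $|J|\le2K$, inequalities (6) and (7) now yield

$$\|v_J\|_2^2\le2K(1.1\tau)^2+5\sum_{m=1}^L\lambda_m^2|S\cap\mathcal C_m|\le2.7\delta+C\big(r^{-1/2}+\nu/\gamma\big)\le3\delta .$$

If $x$ is supported on $J$, it follows that $|\langle\Phi x,u\rangle|^2\le3\delta\|x\|_2^2$. Taking the supremum over $u$ gives $\|\Phi x\|_{(D)}^2\le3\delta\|x\|_2^2$. Hence $\|\Phi^\Gamma x\|_2^2\ge(1-4\delta)\|x\|_2^2$ whenever $|\Gamma|\ge M-D$. The upper RIP bound is inherited from $\Phi$. □

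### 3.3. Rejection and consistency on almost every support

To use Theorem 1 for recovery, the decoder must know which class carries the signal. We now let it search over all columns. This needs a separate argument, since $\Phi^\Gamma$ may have very sparse vectors in its null space.

**Definition 3.** A set $S$ of $K$ columns is $D$-*resilient* if, for every $\Gamma$ with $|\Gamma|\ge M-D$ and every $h\in\mathbb C^N$,

$$\|h_S\|_1\le\tfrac14\|h\|_1+1500\sqrt K\,\|\Phi^\Gamma h\|_2. \tag{8}$$

This is the usual robust null space property on $S$, required for all erasure patterns at once.

**Lemma 4.** *Let $S$ be $D$-resilient, let $|\Gamma|\ge M-D$, and let $x\in\mathbb C^N$ be feasible for* (4)*. Every solution $\hat x$ satisfies*

$$\|\hat x-x\|_1\le4\|x_{S^c}\|_1+C\sqrt K\,\epsilon. \tag{9}$$

*The same holds if we add any constraints that $x$ satisfies. In particular, recovery is exact when $x$ is supported on $S$ and $\epsilon=0$.*

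**Proof.** Put $h=\hat x-x$. Feasibility gives $\|\Phi^\Gamma h\|_2\le2\epsilon$. The inequality $\|\hat x\|_1\le\|x\|_1$ gives $\|h\|_1\le2\|h_S\|_1+2\|x_{S^c}\|_1$. Substitute (8) and rearrange. □

**Theorem 2.** *Let $\Phi$ satisfy the RIP of order $2K$ with constant $\delta\le10^{-4}$, and let all its columns be $(D,\theta)$-spread. Suppose that*

$$K\le cN,\qquad\theta\log(2/\theta)\le c\,\frac{\log(N/K)}{\log N}. \tag{10}$$

*Then a uniformly random set of $K$ columns is $D$-resilient with probability at least $1-2N^{-2}$.*

**Proof.** We show that the large entries of any $h$ for which $\Phi^\Gamma h$ is small lie mostly in sets with short descriptions.

*Step 1: the rule.* Let $\lambda_m=2^{-m}$, and let $L$ be the least integer with $\lambda_L\le1/(40K)$. Then $\lambda_L>1/(80K)$ and $L\le N$. Given words $w_1,\dots,w_L$ with respective tolerances $\lambda_1,\dots,\lambda_L$, set $h^0=0$ and define

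$$\begin{aligned}u^m&=\text{the best $D$-term approximation of }\Phi h^{m-1},\\ f^m&=h^{m-1}+\Phi^*(u^m-\Phi h^{m-1})+P(w_m),\\ \mathcal C_m&=\{j:|f^m_j|>3\lambda_m\},\qquad h^m=f^m\mathbf 1_{\mathcal C_m}.\end{aligned}$$

Ties are broken by a fixed convention. The set $\mathcal C_m$ is determined by $m$ and the word $w_1\cdots w_m$, and it is empty if that word is empty. A uniformly random $K$-set satisfies the hypothesis of Lemma 3 with $\rho=K/N$ and $\gamma=\log(N/K)/\log N$. We fix a set $S$ that satisfies (6) for this rule, and prove that it is resilient.

*Step 2: the scales of $h$.* By homogeneity, assume $\|h\|_1=1$. We may also assume $\|\Phi^\Gamma h\|_2\le1/(1500\sqrt K)$, since otherwise (8) is immediate. Thus

$$\Phi h=u+\zeta,\qquad u\text{ is $D$-sparse},\qquad\|\zeta\|_2\le\frac1{1500\sqrt K}.$$

For $0\le m\le L$, define

$$q_m=\sum_j\min\Big\{\frac{|h_j|^2}{\lambda_m^2},1\Big\}+\frac1{K\lambda_m^2},\qquad\sigma_m=\lambda_m\sqrt{q_m}.$$

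Then $\sigma_m\ge K^{-1/2}$ and $\sigma_{m-1}\le2\sigma_m$. Using $\sum_m\min\{t^2/\lambda_m,\lambda_m\}\le4t$ for $t\ge0$, we also have

$$q_m\le\frac1{\lambda_m}+\frac1{K\lambda_m^2}\le6480K,\qquad\sum_{m=0}^L\lambda_mq_m\le4+160=164. \tag{11}$$

*Step 3: the words.* We choose the words inductively so that $\|h-h^m\|_\sharp\le20\sigma_m$. This holds for $m=0$, because $\|h\|_\sharp\le\sqrt2\sigma_0$.

For $m\ge1$, the vector $g=h-h^{m-1}$ satisfies $\|g\|_\sharp\le40\sigma_m$. By (2),

$$\|u-\Phi h^{m-1}\|_2=\|\Phi g-\zeta\|_2\le57\sigma_m .$$

Since $u$ is $D$-sparse, the definition of $u^m$ gives $\|u-u^m\|_2\le114\sigma_m$. Apply Lemma 2 to the $2D$-sparse vector $u-u^m$, with the single tolerance $\lambda_m$. We obtain a word $w_m$ with

$$|w_m|\le C\nu q_m,\qquad\|P(w_m)-\Phi^*(u-u^m)\|_\infty\le\lambda_m. \tag{12}$$

With this choice,

$$f^m-h=\big[P(w_m)-\Phi^*(u-u^m)\big]+\xi,\qquad\xi=(\Phi^*\Phi-I)g-\Phi^*\zeta .$$

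Lemma 1 gives $\|\xi\|_{(K)}\le(40\delta+\sqrt2/1500)\sigma_m\le\sigma_m/200$. For $R_m=\{j:|\xi_j|>\lambda_m\}$, it follows that $\min\{|R_m|,K\}\le q_m/40000$. By (11) this is less than $K$, so

$$|R_m|\le q_m/40000<K,\qquad\|\xi_{R_m}\|_2\le\sigma_m/200. \tag{13}$$

Outside $R_m$ we have $|f^m_j-h_j|\le2\lambda_m$. There are three cases:

- If $j\in\mathcal C_m\setminus R_m$, then $|h_j|>\lambda_m$ and $|h_j-h^m_j|\le2\lambda_m$.
- If $j\notin\mathcal C_m\cup R_m$, then $|h_j-h^m_j|=|h_j|\le5\lambda_m$.
- If $j\in R_m$, then $|h_j-h^m_j|\le|\xi_j|+4\lambda_m\le5|\xi_j|$.

In the first two cases the error is at most $5\min\{|h_j|,\lambda_m\}$. Hence $\|h-h^m\|_2$ and $\|h-h^m\|_1/\sqrt K$ are each at most $5\sigma_m+5\sigma_m/200$, which completes the induction. The same cases show that

$$|\mathcal C_m|\le2q_m,\qquad\{j:|h_j|>5\lambda_m\}\subset\mathcal C_m\cup R_m. \tag{14}$$

*Step 4: summation.* Let $n_m=|w_1\cdots w_m|$. By (11) and (12),

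$$\sum_{m=1}^L\lambda_mn_m\le2\sum_{l=1}^L\lambda_l|w_l|\le C\nu .$$

An entry of $h$ larger than $5\lambda_L$ satisfies $5\lambda_m<|h_j|\le10\lambda_m$ for some $1\le m\le L$. Combining (6), (11), (13), and (14), we find

$$\|h_S\|_1\le5K\lambda_L+10\sum_{m=1}^L\lambda_m\big(|S\cap\mathcal C_m|+|R_m|\big)\le\frac18+\frac{1640}{40000}+C\Big(\sqrt\rho+\frac\nu\gamma\Big).$$

This is at most $1/4$ when the constant in (10) is small enough. □

## 4. Restricted isometries and democracy

### 4.1. Compression spreads the columns

We now remove the assumption that the columns are spread. The underlying reason is that only a few columns of an RIP matrix can have a large correlation with any one vector.

**Theorem 3.** *Let $\Phi$ satisfy the RIP of order $2K$, let $\theta\in(0,1]$, and suppose that $K\ge16/\theta$. The number of columns that are not $(D,\theta)$-spread is at most*

$$\frac{2200M}\theta\Big(\frac{68M}D\Big)^{16D/(\theta K)}. \tag{15}$$

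**Proof.** Fix integers $1\le t\le d\le M$. For a set $T$ of $t$ rows, take a $\frac12$-net of the unit sphere of $\mathbb C^T$ with at most $25^t$ points. If $\|\phi_j^T\|_2^2>8/K$, where $\phi_j^T$ is the restriction of $\phi_j$ to $T$, then some net point $u$ satisfies

$$|\langle u,\phi_j\rangle|^2\ge\|\phi_j^T\|_2^2/4>2/K .$$

For a fixed $u$, (3) shows that fewer than $K$ squared correlations exceed $2/K$, and hence that those squared correlations sum to at most $2$. Therefore

$$\sum_j\big(\|\phi_j^T\|_2^2-8/K\big)_+\le8\cdot25^t .$$

Sum this inequality over all $T$. For each $j$, keep only those $T$ that lie among the positions of the $d$ largest entries of $\phi_j$. Over these sets, the average of $\|\phi_j^T\|_2^2$ is $(t/d)\|\phi_j\|_{(d)}^2$. Jensen's inequality gives

$$\sum_j\Big(\frac td\|\phi_j\|_{(d)}^2-\frac8K\Big)_+\le8\cdot25^t\,\frac{\binom Mt}{\binom dt}\le8\Big(\frac{68M}d\Big)^t .$$

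Thus at most $K(68M/d)^t$ columns have $\|\phi_j\|_{(d)}^2>16d/(Kt)$.

Choose $d=\max\{D,\lfloor\theta K/16\rfloor\}$ and $t=\lceil16d/(\theta K)\rceil$. The assumption $K\ge16/\theta$ ensures that $t\le d$ and $d\ge\theta K/32$. Since $d\ge D$ and $16d/(Kt)\le\theta$, every column that is not $(D,\theta)$-spread has been counted. Finally, $t-1\le16D/(\theta K)$, because either $d=D$ or $t=1$. Writing the count as $(68KM/d)(68M/d)^{t-1}$ gives (15). □

### 4.2. The democracy forced by the RIP

**Theorem 4.** *Fix $\alpha\in(0,1)$, $\beta\in(0,1/2]$, and $\delta\in(0,1/4)$. There are $c_*>0$ and $K_0$, depending only on these parameters, for which the following holds. Let $\Phi$ be any $M\times N$ matrix that satisfies the RIP of order $2K$ with constant $\delta$, where $K\ge K_0$ and $M\le N^{1-\alpha}$. Suppose that*

$$D\log(eM/D)\le c_*K\log N. \tag{16}$$

*Then we can delete at most $N^{1-\alpha/2}$ columns so that the remaining matrix $\Psi$ has these properties.*

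*(a) The columns of $\Psi$ can be partitioned into at most $\lceil N^\beta\rceil$ submatrices, each of which is $(M-D,2K,4\delta)$-democratic.*

*(b) If $\delta\le10^{-4}$, then all but a fraction $8N^{-2}$ of the sets of $K$ columns of $\Psi$ are $D$-resilient for $\Psi$. For each such set, saturation rejection and saturation consistency with the matrix $\Psi$ obey* (9) *whenever at most $D$ measurements saturate.*

**Proof.** Choose $\theta\in(0,1]$ with $\theta\log(2/\theta)\le c\min\{\delta\beta,\alpha\}$, where $c$ is the smaller of the constants in (7) and (10). Set $c_*=\alpha\theta/320$, and take $K_0\ge16/\theta$. Since $N\ge K_0$, we may assume that $N$ is large in terms of $\alpha,\beta,\delta$.

Delete the columns that are not $(D,\theta)$-spread. Because $\log(68M/D)\le5\log(eM/D)$, Theorem 3 bounds their number by

$$\frac{2200}\theta\,N^{1-\alpha}\,N^{80c_*/\theta}=\frac{2200}\theta\,N^{1-3\alpha/4}\le N^{1-\alpha/2}.$$

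The matrix $\Psi$ inherits the RIP and has $N'\ge N/2\ge M$ columns.

For $r=\lceil N^\beta\rceil$ we have $C\delta^{-2}\le r\le N'$ and $\log r/\log N'\ge\beta$. Theorem 1 gives (a). We also have $K/N'\le M/N\le N^{-\alpha}$, so $\log(N'/K)/\log N'\ge\alpha$. Theorem 2 and Lemma 4 give (b). □

If $M\le AK\log N$, then (16) holds for all $D\le\kappa M$, where $\kappa\in(0,1]$ is any constant with $\kappa\log(e/\kappa)\le c_*/A$. Under the hypotheses of Theorem 4, an optimal number of rows therefore forces tolerance of a constant fraction of erasures.

One can also use a bounded number of classes. Take $r=\lceil C\delta^{-2}\rceil$ and $\theta\asymp1/(\log N\log\log N)$ in the same proof. This gives (a) with $r$ classes whenever $K\gtrsim\log N\log\log N$ and $D\log(eM/D)\lesssim K/\log\log N$, with constants depending on $\alpha$ and $\delta$.

### 4.3. Structured measurement systems

For many practical systems no columns need to be deleted. If all entries have magnitude $M^{-1/2}$, as in subsampled Fourier and Hadamard matrices, then every column is $(D,D/M)$-spread. Suppose that such a matrix has the RIP of order $2K$ with $\delta\le10^{-4}$, that $K\le N^{1-\alpha}$, and that $N$ is large. Theorem 2 then allows $D$ to be a fraction of $M$ that depends only on $\alpha$.

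The random demodulator [3], with $M$ dividing $N$, has entries

$$\Phi_{kj}=N^{-1/2}\sum_{n\in B_k}\varepsilon_ne^{-2\pi inj/N}.$$

Here the $B_k$ are disjoint blocks of length $N/M$, and the $\varepsilon_n$ are independent signs. For a unit vector $u$, the quantity $\operatorname{Re}\langle u,\phi_j\rangle$ is a Rademacher sum of variance at most $1/M$. Hoeffding's inequality and the nets used in Theorem 3 show that all columns are $(D,\theta)$-spread, except with probability at most $N(68M/D)^De^{-\theta M/8}$. Thus, once $M\ge C\theta^{-1}\log N$, the columns are spread with high probability for $D$ proportional to $M$. The same conclusion then follows whenever the RIP holds with $\delta\le10^{-4}$.

These bounds translate into a saturation level. A $K$-sparse unit vector has at most $2/G^2$ measurements of magnitude $G$ or more, so $G=\sqrt{2/D}$ suffices. When $D$ is proportional to $M$, this is a constant multiple of the root-mean-square measurement. Avoiding saturation for all unit signals on $S$ would require $G\ge\sqrt{(1-\delta)K/M}$, because some row of $\Phi_S$ has at least that norm.

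## 5. Sharpness

### 5.1. The number of erasures

We use the one-dimensional case of Cohen's sparse embedding theorem [18]. For $B>2$ and $\delta,\eta\in(0,1/2)$, it provides a random real matrix $\Pi$ with $N$ columns, at most $CB\delta^{-2}\log(1/\eta)$ rows, and at most $\lceil C\delta^{-1}\log(1/\eta)/\log B\rceil$ nonzero entries per column. Each fixed real unit vector $x$ satisfies $\big|\|\Pi x\|_2^2-1\big|\le\delta$ with probability at least $1-\eta$.

**Proposition 1.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Whenever $C_\delta K\log N\le M\le N$, there are an $M\times N$ matrix satisfying the RIP of order $2K$ with constant $\delta$, and an integer $D\le M$ with*

$$D\log(eM/D)\le C_\delta K\log N,$$

*such that no nonempty set of columns is $(M-D,1,\delta')$-democratic for any $\delta'<1$, and no support is $D$-resilient.*

**Proof.** Choose a $\frac14$-net of the real unit sphere on each support of size $2K$. These nets contain at most $(9N)^{2K}\le N^{4K}$ points in total. Apply Cohen's theorem with accuracy $\delta/2$ and $\eta=N^{-5K}$. Some realization is accurate at every net point. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net, so this realization has the required RIP.

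Take $B=M/(C'_\delta K\log N)$, with $C'_\delta$ large enough that there are at most $M$ rows, and pad with zero rows. If $C_\delta$ is large, then $B$ is large, and $B\le N$. Every column has at most $D$ nonzero entries, for an integer $D\le M$ of order $K\log N/\log B$. Since $M/D$ is of order $B\log B$, the stated bound on $D$ follows.

For any $j$, erasing the support of $\phi_j$ annihilates the $j$th coordinate vector. This violates the lower RIP bound, and it violates (8) for every $S$ containing $j$. □

Theorem 4 and Proposition 1 together establish (1).

### 5.2. The need for districts and exceptional supports

**Proposition 2.** *Let $N$ be a power of two, and let $\Phi$ consist of any $M$ rows of the $N\times N$ Walsh–Hadamard matrix, scaled by $M^{-1/2}$. Let $\Lambda$ be a set of at least $\rho N$ columns, and let $s$ be a power of two with $\rho^sN>s$. Then there is a nonzero $s$-sparse vector $x$, supported in $\Lambda$, such that $\Phi x$ has at most $M/s$ nonzero entries.*

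**Proof.** Index the columns by $\mathbb F_2^n$, where $N=2^n$, and write $s=2^d$. Applying the Cauchy–Schwarz inequality $d$ times gives the standard count of cubes: at least $\rho^sN^{d+1}$ tuples $(a,v_1,\dots,v_d)$ satisfy $a+\operatorname{span}(v_1,\dots,v_d)\subset\Lambda$. At most $sN^d$ tuples have linearly dependent $v_1,\dots,v_d$. Hence $\Lambda$ contains a coset $a+V$ with $|V|=s$.

Each row restricts to a multiple of one of the $s$ characters of $V$. Some character $\psi$ occurs for at most $M/s$ rows. Set $x_{a+v}=\psi(v)$ for $v\in V$, and $x_j=0$ elsewhere. By orthogonality of characters, all the other rows annihilate $x$. □

For fixed $\delta$ and large $K$ and $N$, Haviv and Regev [19] show that $M=O_\delta(K\log^2K\log N)$ random rows of this matrix have the RIP of order $2K$ with high probability. Taking $\rho=1$ and $K/2<s\le K$ gives the example in the introduction. Moreover, if $K\le\frac12N^{\alpha/2}$, the same $s$ is admissible for $\rho=1-N^{-\alpha/2}$, since then $\rho^s\ge1/2$. Thus Theorem 4 would be false without the partition in (a) or the exceptional supports in (b).

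Now suppose that $\rho=N^{-\gamma}\le1/2$ and $1/K\le\gamma\le1/2$. Let $s$ be the largest power of two not exceeding $1/(2\gamma)$. Proposition 2 shows that *every* set of density $\rho$ carries a $K$-sparse signal that is annihilated by erasing at most $4\gamma M$ rows. This applies to the largest of $r$ classes, with $\rho=1/r$, and to any support, with $\rho=K/N$. These matrices have $\theta=D/M$. For fixed $\delta$, the conditions on $\theta$ in (7) and (10) are therefore necessary in this range, apart from constants and the factor $\log(2/\theta)$.

## 6. Discussion

Under polynomial compression, a substantial form of democracy follows from the RIP alone. After a few columns are removed, the matrix is democratic on each of a small number of districts, and almost every support withstands adversarial erasures. The threshold (1) also shows that the guaranteed number of erasures is largest when the matrix has the fewest rows, because extra rows give the columns room to become sparse.

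We have not optimized the constants, and those in Theorem 2 are too conservative to predict the saturation rates observed in [1]. We have not determined whether the factor $\log(2/\theta)$ in (7) and (10) is needed. Finally, Theorems 1–3 make no assumption of polynomial compression, but our matching bounds require $M\le N^{1-\alpha}$. The corresponding threshold for $M=N^{1-o(1)}$ is not settled here.
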